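\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newcommand{\tr}{{\rm Trace}}

\begin{document}

\title{The Price of Misalignment in Functional Linear Regression with Functional Responses in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In functional linear regression with reproducing kernel $K$ and predictor covariance $\Gamma$, known prediction rates depend only on the eigenvalues of $K^{1/2}\Gamma K^{1/2}$, whether or not the two kernels are aligned. We show that these rates can be unattainable if bounded kurtosis is assumed only for the principal component scores of the predictor, as is customary in functional PCA. For every pair of injective trace class kernels, and errors whose conditional variance is bounded in $L_p$, we determine the minimax risk under the least favorable predictor law. The law is treated as known, and the bounds match up to logarithmic factors in the risk and in the sample size. The answer involves the relative position of the two eigenbases. For polynomially decaying eigenvalues we find the best and the worst rate exponents compatible with the spectra. They can differ even for independent Gaussian errors. For $1\le p\le2$, the worst exponent does not improve with the smoothness of $K$. The worst exponent is attained by penalized least squares, with a trimming step that uses $\Gamma$ when $p<2$.

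\noindent\textbf{keywords:} Functional response; Heteroscedasticity; Kernel alignment; Kurtosis; Minimax lower bound.
\end{abstract}

\section{Introduction}
Two approaches dominate the theory of functional linear regression. One expands the slope in the principal components of the predictor \citep{hall07,cardot07,mas13}. The other places the slope in a reproducing kernel Hilbert space (RKHS) and penalizes its norm \citep{caiyuan12,lian12}. The main attraction of the second approach is that the reproducing kernel need not be aligned with the covariance kernel. Its later developments include \cite{sun18,dette21,liu22,yan26}.

We consider the model
\begin{equation}\label{eqn:model}
Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad E[\epsilon|X]=0,
\end{equation}
where $X,Y,\epsilon\in L_2[0,1]$, $EX=0$, and $\beta(t,\cdot)$ lies in an RKHS $H_K$. Let $\Gamma$ be the covariance operator of $X$, with eigenpairs $(\lambda_j,\varphi_j)$, so that
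\[X=\sum_{j\ge1}\lambda_j^{1/2}\eta_j\varphi_j,\qquad E[\eta_j\eta_k]=I\{j=k\}.\]
Let $s_j$ be the eigenvalues of $T=K^{1/2}\Gamma K^{1/2}$. When $s_j\asymp j^{-c}$, \cite{lian12} obtains the prediction rate $n^{-c/(c+1)}$ without any alignment condition.

That result assumes bounded kurtosis for the scores of $K^{1/2}X$ in the eigenbasis of $T$. This weakens the assumption of \cite{caiyuan12}, which covers all linear functionals of $X$. Lian likens it to the assumption of the principal component literature,
\begin{equation}\label{eqn:kurt}
E\eta_j^4\le\kappa\quad\mbox{for all }j.
\end{equation}
The two conditions agree when $K$ and $\Gamma$ share their eigenfunctions. Otherwise, (\ref{eqn:kurt}) is a property of the predictor, while Lian's condition also involves the analyst's kernel. It is therefore natural to ask whether alignment is still irrelevant under (\ref{eqn:kurt}). A related question concerns the errors. The model in \cite{lian12} only specifies $E[\epsilon|X]=0$, but the proof of the upper bound takes $\sigma^2(X)=E[\|\epsilon\|^2|X]$ to be constant.

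We answer both questions, assuming (\ref{eqn:kurt}) and that $\sigma^2(X)$ is bounded in $L_p$, $1\le p\le\infty$. For each pair $(K,\Gamma)$ we give a deterministic quantity that describes the minimax risk under the least favorable known predictor law, up to logarithmic factors in the risk and in $n$. Suppose in particular that the eigenvalues of $\Gamma$, $K$ and $T$ decay as $j^{-a}$, $j^{-b}$ and $j^{-c}$, with $a,b>1$. Up to logarithms, the slowest possible rate is then $n^{-1/\nu}$, where
\begin{equation}\label{eqn:nu}
\nu=\max\left\{\frac2a,\ \ 1+\frac{2}{ap},\ \ 1+\frac1c+\frac{2(c-a-b)}{acp}\right\}.
\end{equation}
The fastest possible rate is $n^{-1/\nu_0}$, where
\begin{equation}\label{eqn:nu0}
\nu_0=1+\frac{\max(1,2/p)}{c},
\end{equation}
and it occurs when the eigenfunctions are shared. Lian's rate corresponds to the value $1+1/c$.

The closest general result we know is that of \cite{pathak24}. For a fixed design law and noise of bounded conditional variance, they express the minimax risk over an ellipsoid, up to constants, through the expected inverse of a random matrix; see also \cite{mourtada22}. Our problem is to evaluate the worst case over all laws obeying (\ref{eqn:kurt}), and to allow unbounded conditional variances. It is known that coordinatewise moment bounds give poor control of linear combinations, and that rare spikes can defeat particular procedures \citep{lecue17,saumard18}. The lower bounds here apply to all estimators.

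Section 2 states the bounds for arbitrary kernels. Section 3 evaluates them for polynomially decaying eigenvalues and treats penalized least squares. Section 4 discusses what remains open, and the Appendix contains the proofs.

We end this section with notation. The norm of $L_2[0,1]$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. We write $(x\otimes y)g=\langle y,g\rangle x$. An operator $A$ has adjoint $A^*$, Hilbert-Schmidt norm $\|A\|_{HS}$ and singular values $\varsigma_1(A)\ge\varsigma_2(A)\ge\cdots$, which satisfy $\varsigma_{i+j-1}(AA')\le\varsigma_i(A)\varsigma_j(A')$. The orthogonal projection onto a subspace $V$ is $P_V$. Throughout, $n\ge2$ and $L=\log n$.

\section{Minimax Risk for Arbitrary Kernels}

Let $K$ and $\Gamma$ be injective, nonnegative and of trace class, scaled so that $\tr(T)\le1$. The eigenvalues of $K$ are $\alpha_1\ge\alpha_2\ge\cdots$. The space $H_K$ is the range of $K^{1/2}$, with $\|K^{1/2}f\|_{H_K}=\|f\|$. If $\Gamma$ has repeated eigenvalues, we fix one eigenbasis. Given $\kappa>3$ and $p\in[1,\infty]$, we make the following assumptions.
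\begin{itemize}
\item[(C1)] $X$ has mean zero and covariance $\Gamma$, and satisfies (\ref{eqn:kurt}).
\item[(C2)] $E[\epsilon|X]=0$ and $\|\sigma^2(X)\|_p\le1$.
\item[(C3)] $\int_0^1\|\beta(t,\cdot)\|_{H_K}^2\,dt\le1$.
\end{itemize}
The constant $\kappa$ may be arbitrarily close to the Gaussian value. In (C2), the case $p=\infty$ includes errors independent of $X$. For finite $p$, the bound in (C2) follows from $E\|\epsilon\|^{2p}\le1$.

Let $B$ be the integral operator with kernel $\beta$, and let $X^*$ be an independent copy of $X$. For an estimator based on $n$ independent observations from (\ref{eqn:model}), the prediction error is
\[\mathcal E(\hat B,B)=E^*\|\hat B(X^*)-B(X^*)\|^2=\|(\hat B-B)\Gamma^{1/2}\|_{HS}^2.\]
As in the lower bound of \cite{lian12}, we define the minimax risk for a fixed predictor law. We then take the least favorable law:
\[R_n=\sup_{\rm (C1)}\ \inf_{\hat B}\ \sup_{\rm (C2),(C3)}E\,\mathcal E(\hat B,B).\]

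To describe $R_n$, consider a subspace $V\subset H_K$ of finite dimension $d\ge1$, and put
\[w(V)=\min_{0\ne h\in V}\frac{\langle h,\Gamma h\rangle}{\|h\|_{H_K}^2},\qquad \ell_j(V)=\|P_{\bar V}\varphi_j\|^2,\qquad \bar V=\Gamma^{1/2}V.\]
The number $w(V)$ is the signal strength available in every direction of $V$. Its maximum over $d$-dimensional subspaces is $s_d$. The number $\ell_j$ is the squared multiple correlation of the score $\eta_j$ with the variables $\langle h,X\rangle$, $h\in V$. We have $0\le\ell_j\le1$ and $\sum_j\ell_j=d$. Write $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$ for the decreasing rearrangement.

\begin{dfn}
For real $N,\rho>0$, the subspace $V$ is $(N,\rho)$-hard if $w(V)\ge\rho$ and, for all $j\ge1$,
\begin{equation}\label{eqn:hard}
\ell_{(j)}(V)\le
\begin{cases}
\max\left\{\sqrt{\dfrac dN},\ \dfrac{d}{N\rho}\left(\dfrac dj\right)^{1-2/p}\right\},&2\le p\le\infty,\\[3ex]
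\max\left\{\sqrt{\dfrac dN},\ \left(\dfrac{d}{N\rho}\right)^{p/2}\right\},&1\le p\le2.
\end{cases}
\end{equation}
We let $\Delta(N)$ be the supremum of all $\rho$ for which an $(N,\rho)$-hard subspace exists.
\end{dfn}

A hard subspace stays hard when $N$ or $\rho$ decreases, so $\Delta$ is nonincreasing. We begin with the upper bound.

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $\kappa$, such that
\[R_n\le CL\left\{\Delta\left(\frac{n}{CL^2}\right)+\frac1n\right\}.\]
\end{thm}

\begin{rmk}\label{rmk:spectral}
Since $\ell_{(j)}\le\min(1,d/j)$, condition (\ref{eqn:hard}) is automatic when $\rho\le d/N$. Hence
\[\Delta(N)\ge\max_d\min(s_d,d/N).\]
The right side is the usual spectral rate. The function $\Delta$ exceeds it when there are smooth slopes whose signal is spread thinly over many principal components.
\end{rmk}

The next theorem shows that every such configuration is a real obstruction.

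\begin{thm}\label{thm:lower}
There is a constant $C$, depending only on $\kappa$, with the following property. For each $n$ there is a law of $(X,\epsilon)$ satisfying (C1) and (C2) such that
\[\inf_{\hat B}\sup_{\rm (C3)}P\left(\mathcal E(\hat B,B)\ge\frac{\Delta(Cn)}{CL^3}\right)\ge\frac14.\]
The estimator may depend on this law. For $p=\infty$, the error is Gaussian and independent of $X$.
\end{thm}

The mechanism is as follows. A linear functional spread evenly over $m$ scores can vanish outside an event of probability of order $m^{-2}$ without violating (\ref{eqn:kurt}). If $m^2\gg n$, the sample is unlikely to meet this event. If the sample does meet it, (C2) permits an error variance of order $m^{2/p}$ there. These two effects produce the two terms in (\ref{eqn:hard}). Theorem \ref{thm:upper} shows that, up to logarithms, there is no further obstruction.

\section{Polynomially Decaying Eigenvalues}
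\subsection{Best and worst alignment}
In this section we assume
\begin{equation}\label{eqn:poly}
\lambda_j\asymp j^{-a},\qquad\alpha_j\asymp j^{-b},\qquad s_j\asymp j^{-c},\qquad a,b>1.
\end{equation}
The inequality $s_{2j-1}\le\lambda_j\alpha_j$ forces $c\ge a+b$. Constants may now depend on $\kappa,p,a,b,c$ and on the constants in (\ref{eqn:poly}). Recall $\nu$ and $\nu_0$ from (\ref{eqn:nu}) and (\ref{eqn:nu0}).

\begin{thm}\label{thm:poly}
\begin{itemize}
\item[(i)] Under (\ref{eqn:poly}), $C^{-1}L^{-3}n^{-1/\nu_0}\le R_n\le CL^4n^{-1/\nu}$.
\item[(ii)] Suppose also that every $\varphi_j$ is an eigenfunction of $K$. Then $R_n\le CL^4n^{-1/\nu_0}$. If $p\le2$, there is a single law of $(X,\epsilon)$ satisfying (C1) and (C2) such that, for all large $n$,
\[\inf_{\hat B}\sup_{\rm (C3)}P\left(\mathcal E(\hat B,B)\ge C^{-1}L^{-2}n^{-1/\nu_0}\right)\ge\frac14.\]
\item[(iii)] Let $K$ be any kernel with $\alpha_j\asymp j^{-b}$, $b>1$, and let $a>1$ and $c\ge a+b$. There are a covariance $\Gamma$ satisfying (\ref{eqn:poly}) and a single law of $(X,\epsilon)$ satisfying (C1) and (C2) such that, for all large $n$,
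\[\inf_{\hat B}\sup_{\rm (C3)}P\left(\mathcal E(\hat B,B)\ge C^{-1}L^{-b-2}n^{-1/\nu}\right)\ge\frac14.\]
For $p=\infty$, the error is Gaussian and independent of $X$. The same $K$ and the same exponents are also compatible with a covariance as in (ii).
\end{itemize}
\end{thm}

Thus the three decay rates together do not determine the minimax rate. We note three consequences, each up to logarithmic factors.

First, for $p=\infty$, Lian's rate holds for all pairs with given exponents if and only if $a\ge2c/(c+1)$. Predictors with $a\ge2$ are safe. For $a<2$, the rate can be $n^{-a/2}$ however large $b$ and $c$ are.

Second, for $p\le2$ we have $\nu=1+2/(ap)$, which involves neither $b$ nor $c$. In particular, at $p=2$ shared eigenfunctions give Lian's rate $n^{-c/(c+1)}$, whereas misalignment can slow it to $n^{-a/(a+1)}$ for every admissible $(a,b,c)$.

Third, part (ii) with $p<2$ shows that a finite error variance cannot replace homoscedasticity in Lian's result. This is so even for aligned kernels, where his kurtosis assumption coincides with (\ref{eqn:kurt}).

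Table \ref{tab:rates} gives some values. The exponents $(a,b,c)=(2,4,6)$ are those of the simulations in \cite{lian12}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}\hline
&$p=\infty$&$p=4$&$p=2$&$p=1$\\\hline
Shared eigenfunctions&$6/7$&$6/7$&$6/7$&$3/4$\\
Worst alignment, $a=2$&$6/7$&$4/5$&$2/3$&$1/2$\\
Worst alignment, $a=5/4$&$5/8$&$5/8$&$5/9$&$5/13$\\\hline
\end{tabular}
\caption{Exponent of $1/n$ in the minimax risk when $b=4$ and $c=6$.\label{tab:rates}}
\end{table}

\subsection{Penalized least squares}
The estimator behind Theorem \ref{thm:upper} depends on the predictor law. The worst-case exponent can be reached without that knowledge. Consider
\begin{equation}\label{eqn:ridge}
\hat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\chi(X_i)\|Y_i-B(X_i)\|^2+\lambda\int_0^1\|\beta(t,\cdot)\|_{H_K}^2\,dt.
\end{equation}
For $p\ge2$ we take $\chi=1$, which gives the estimator of \cite{lian12}. For $p<2$ we discard observations of high leverage, using knowledge of $\Gamma$:
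\[\chi(X)=I\{q(X)\le L\lambda^{-2/a}\},\qquad q(X)=\|(T+\lambda I)^{-1/2}K^{1/2}X\|^2.\]

\begin{thm}\label{thm:ridge}
Assume (\ref{eqn:poly}) and take $\lambda=(L^2/n)^{1/\nu}$. Then the estimator (\ref{eqn:ridge}) satisfies $\mathcal E(\hat B,B)=O_p(\lambda)$, uniformly under (C1)--(C3).
\end{thm}

\section{Conclusion}
Under the kurtosis condition of functional PCA, alignment affects the minimax prediction rate beyond its effect on the eigenvalues of $T$. The condition of \cite{lian12} therefore cannot be exchanged for (\ref{eqn:kurt}) in general. Theorems \ref{thm:upper} and \ref{thm:lower} quantify the loss for each pair of kernels, and Theorem \ref{thm:poly} gives its extreme values for polynomial spectra.

Two questions remain. We have not determined the exact logarithmic factors. Also, Theorem \ref{thm:ridge} dispenses with the predictor law only at the worst-case exponent. We do not know whether the bound of Theorem \ref{thm:upper} can be attained for every pair by an estimator that knows only $K$ and $\Gamma$. The lower bounds hold whether or not the law is known.

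\section*{Appendix: Proofs}
The value of $C$ may change from line to line. Put $Z=K^{1/2}X$ and $F=BK^{-1/2}$. Then $Y=FZ+\epsilon$, condition (C3) reads $\|F\|_{HS}\le1$, and the prediction error is $\|(\hat F-F)T^{1/2}\|_{HS}^2$.

For a $d$-dimensional $V\subset H_K$, we choose a basis $h_1,\ldots,h_d$ with $\langle h_i,\Gamma h_k\rangle=I\{i=k\}$ and put
\[\xi=(\langle h_i,X\rangle)_{i\le d},\qquad\Theta z=\sum_iz_i\Gamma^{1/2}h_i.\]
The vector $\xi$ has identity covariance, $\Theta$ is an isometry from $\mathbb R^d$ onto $\bar V$, and $\ell_j=|\Theta^*\varphi_j|^2=|E[\xi\eta_j]|^2$.

The first lemma shows that a subspace carrying little information is weakly correlated with the scores.

\begin{lem}\label{lem:lev}
Assume (C1). Let $\omega=\omega_1+\omega_2$, where $\omega_1\ge1$, $\|\omega_1\|_p\le2$, $\omega_2\ge0$ and $E\omega_2\le\rho$. Suppose that
\[E[\langle h,X\rangle^2/\omega]\le\delta\langle h,\Gamma h\rangle\quad\mbox{for all }h\in V.\]
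Then, with $C$ depending only on $\kappa$,
\[\ell_{(j)}(V)\le C\sqrt{\delta\rho}+C\begin{cases}\delta(d/j)^{1-2/p},&p\ge2,\\ \delta^{p/2},&p\le2.\end{cases}\]
\end{lem}

\noindent\textbf{Proof.} Let $A$ be an event, $z$ a unit vector, and $W=(z\cdot\xi)I_A$. For $1\le r\le2$, H\"older's inequality gives $\|W\|_{2r/(r+1)}^2\le\delta\|\omega I_A\|_r$. Interpolating with $\|W\|_2\le1$, we get $\|W\|_{4/3}^2\le(\delta\|\omega I_A\|_r)^{r/2}$. By (\ref{eqn:kurt}), after maximizing over $z$,
\begin{equation}\label{eqn:holder}
|E[\xi\eta_jI_A]|^2\le\sqrt\kappa\,(\delta\|\omega I_A\|_r)^{r/2}.
\end{equation}
Now let $A=\{\omega_2\le\omega_1\}$ and $x_j=|E[\xi\eta_jI_A]|^2$. Applying (\ref{eqn:holder}) to the complement of $A$ with $r=1$ gives
\[\ell_j\le2\sqrt{2\kappa\delta\rho}+2x_j.\]
If $p\le2$, then (\ref{eqn:holder}) with $r=p$ gives $x_j\le\sqrt\kappa(4\delta)^{p/2}$, as required.

Let $p\ge2$ and let $J$ be any set of $j$ indices. Put $\eta_J=(\eta_i)_{i\in J}$ and $M=E[I_A\,\xi\otimes\eta_J]$. By the Cauchy-Schwarz inequality, $|Mu|^2\le2\delta E[\omega_1(u\cdot\eta_J)^2]$ for every $u$. Let $\Pi$ project onto the row space of $M$, which has dimension at most $d$. Summing over an orthonormal basis of this space,
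\[\sum_{i\in J}x_i=\|M\|_{HS}^2\le2\delta E[\omega_1|\Pi\eta_J|^2]\le4\delta\,\big\||\Pi\eta_J|^2\big\|_{p'},\]
where $1/p+1/p'=1$. The variable $|\Pi\eta_J|^2$ has $L_1$ norm at most $d$ and $L_2$ norm at most $j\sqrt\kappa$. Its $L_{p'}$ norm is therefore at most $d^{1-2/p}(j\sqrt\kappa)^{2/p}$. Dividing by $j$ bounds the $j$th largest $x_i$. \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} We correct a pilot estimator repeatedly on fresh subsamples, as in multilevel Monte Carlo approximation \citep{krieg19}. Each correction is chosen by a duality argument in the spirit of \cite{donoho94}.

Fix a predictor law satisfying (C1). Split the data into $\lceil\log_2n\rceil$ batches of size $m=\lfloor n/\lceil\log_2n\rceil\rfloor$. Suppose that earlier batches have produced $\check F$ with
\begin{equation}\label{eqn:pilot}
\|\check F\|_{HS}\le1,\qquad\sup_{\rm (C2),(C3)}E\|(\check F-F)T^{1/2}\|_{HS}^2\le\rho,
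\end{equation}
where $1/m\le\rho\le1$. Put $\rho'=\rho/\{32(1+\log(64m))\}$. We claim that one more batch gives (\ref{eqn:pilot}) with $\rho/2$ in place of $\rho$, unless
\begin{equation}\label{eqn:stop}
\rho'\le\Delta(m/(CL)).
\end{equation}
Starting from $\check F=0$ and $\rho=1$, the claim proves the theorem. Indeed, after at most $\lceil\log_2n\rceil$ steps, either $\rho\le1/m$ or (\ref{eqn:stop}) holds.

\emph{The correction.} Let $\Psi$ be the set of $L_2[0,1]$-valued functions $\psi(X)$ with $\|\psi(X)\|\le m$ almost surely. Given $\psi\in\Psi$, use the next batch to form
\[\check FT^{1/2}+\frac1m\sum_{i=1}^m(Y_i-\check FZ_i)\otimes\psi(X_i).\]
Project this operator, in Hilbert-Schmidt norm, onto the closed convex set $\{F'T^{1/2}:\|F'\|_{HS}\le1\}$. This defines the new estimator and does not increase the error.

Put $\Omega=E[(F-\check F)^*(F-\check F)]$. The bias-variance decomposition given $\check F$ bounds the new risk by
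\[\mathcal L(\psi;\Omega,\sigma^2)=\|\Omega^{1/2}(T^{1/2}-E[Z\otimes\psi])\|_{HS}^2+\frac1mE[\omega\|\psi\|^2],\]
where $\omega=1+\sigma^2(X)+\langle Z,\Omega Z\rangle$. The pair $(\Omega,\sigma^2)$ lies in the convex set
\[\mathcal U=\{\Omega\ge0,\ \tr(\Omega)\le4,\ \tr(\Omega T)\le\rho,\ \sigma^2\ge0,\ \|\sigma^2\|_p\le1\}.\]
The function $\mathcal L$ is finite, affine on $\mathcal U$, and convex and norm continuous on $\Psi$. Hence it is weakly lower semicontinuous on $\Psi$, which is a weakly compact convex set of square integrable functions. Under these conditions, the minimax theorem of \cite{fan53} gives $\min_\Psi\sup_{\mathcal U}\mathcal L=\sup_{\mathcal U}\min_\Psi\mathcal L$.

If this value is at most $\rho/2$, a minimizing $\psi$ gives the required correction. Otherwise, fix $(\Omega,\sigma^2)\in\mathcal U$ such that $\mathcal L>\rho/2$ on all of $\Psi$. We construct a hard subspace from this pair.

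\emph{The subspace.} Define
\[\zeta=\Omega^{1/2}Z,\qquad G=mE[\zeta\otimes\zeta/\omega],\qquad D=\Omega^{1/2}T^{1/2},\qquad A=\Omega^{1/2}(I+G)^{-1/2}.\]
The function $\psi=m\omega^{-1}D^*(I+G)^{-1}\zeta$ belongs to $\Psi$, because $\|D\|_{HS}\le1$ and $\omega\ge1+\|\zeta\|^2$. For this choice,
\[\frac\rho2<\mathcal L=\tr\{D^*(I+G)^{-2}D\}+\tr\{D^*G(I+G)^{-2}D\}=\|T^{1/2}A\|_{HS}^2.\]
Also $\|A\|_{HS}^2\le4$, and for every $y$,
\begin{equation}\label{eqn:info}
mE[\langle Ay,Z\rangle^2/\omega]=\langle y,G(I+G)^{-1}y\rangle\le\|y\|^2.
\end{equation}

Let $\tau_i=\varsigma_i(T^{1/2}A)^2$. Since $\tau_{2i}\le\tau_{2i-1}\le s_i\varsigma_i(A)^2$ and $s_i\le1/i$, we have $\sum_{i>64m}\tau_i\le8/(32m)\le\rho/4$. Hence $\sum_{i\le64m}\tau_i>\rho/4$, and some $i\le64m$ satisfies $i\tau_i\ge8\rho'$.

Because $\|A\|_{HS}^2\le4$, the span of the first $i$ right singular vectors of $T^{1/2}A$ contains a subspace of dimension $d=\lceil i/2\rceil$ on which $\|Ay\|^2\le8\|y\|^2/i$. Let $V$ be its image under $K^{1/2}A$. For $h=K^{1/2}Ay\in V$,
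\[\langle h,\Gamma h\rangle\ge\tau_i\|y\|^2\ge\rho'\|h\|_{H_K}^2.\]
So $\dim V=d$ and $w(V)\ge\rho'$. By (\ref{eqn:info}),
\[E[\langle h,X\rangle^2/\omega]\le\frac{\langle h,\Gamma h\rangle}{m\tau_i}\le\frac{d}{m\rho'}\langle h,\Gamma h\rangle.\]
Apply Lemma \ref{lem:lev} with $\omega_1=1+\sigma^2$, $\omega_2=\langle Z,\Omega Z\rangle$ and $\delta=d/(m\rho')$. Since $\delta\rho\le CLd/m$, the subspace $V$ is $(m/(CL),\rho')$-hard for $C$ large enough. This is (\ref{eqn:stop}). \hfill$\Box$\\

All lower bounds rest on the next construction. Its last step is a Gaussian prior argument of the kind used by \cite{mourtada22} and \cite{pathak24}. Put $\gamma=\min(1,\sqrt{\kappa/3}-1)$ and $C_0=640/\gamma^2$.

\begin{lem}\label{lem:design}
Let $(u_i)$ be a finite or infinite orthonormal sequence in $L_2[0,1]$, and let $\mu_i>0$ satisfy
\begin{equation}\label{eqn:diag}
\sum_i\mu_i\langle u_i,\varphi_j\rangle^2\le1\quad\mbox{for all }j.
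\end{equation}
There is a law of $(X,\epsilon)$ satisfying (C1) and (C2) for which the following holds for every $n$. Let $V\subset H_K$ have dimension $d$, with $\bar V$ contained in the span of the $u_i$, and put
\[\Sigma(V)=\sum_{i:\ \mu_i^2<C_0n/(16d)}\|P_{\bar V}u_i\|^2\mu_i^{-2/p}.\]
Then, with $1/0=\infty$ and $C$ depending only on $\kappa$,
\[\inf_{\hat B}\sup_{\rm (C3)}P\left(\mathcal E(\hat B,B)\ge\frac{1}{CL^2}\min\left\{w(V),\frac{d^2}{n\Sigma(V)}\right\}\right)\ge\frac14.\]
For $p=\infty$, the error is Gaussian and independent of $X$.
\end{lem}

\noindent\textbf{Proof.} \emph{The law.} Let $U$ be uniform on $(0,1)$. Put $\pi_i=\min\{1,(\gamma\mu_i)^{-2}\}$ and $u_{ij}=\langle u_i,\varphi_j\rangle$. Given $U$, let $(\eta_j)$ be a centered Gaussian sequence with
\[E[\eta_j\eta_k|U]=I\{j=k\}+\sum_i\left(\pi_i^{-1}I\{U\le\pi_i\}-1\right)u_{ij}u_{ik}.\]
This is the matrix of a bounded nonnegative operator, and its mean is the identity. By the triangle inequality and (\ref{eqn:diag}),
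\[\big\|E[\eta_j^2|U]\big\|_2\le1+\sum_{i:\pi_i<1}\pi_i^{-1/2}u_{ij}^2\le1+\gamma.\]
Hence $E\eta_j^4\le3(1+\gamma)^2\le\kappa$, and $X=\sum_j\lambda_j^{1/2}\eta_j\varphi_j$ satisfies (C1).

Let $\epsilon=v(U)^{1/2}g\varphi_1$, where $g$ is an independent standard normal variable and $v(u)=\{u\log^2(e/u)\}^{-1/p}$. Since $\|v(U)\|_p=1$, Jensen's inequality gives (C2).

\emph{The information.} For $z\in\mathbb R^d$, take $\beta(t,s)=\varphi_1(t)\sum_iz_ih_i(s)$. This slope satisfies (C3) when $|z|^2\le w(V)$. We reveal $U_1,\ldots,U_n$ to the estimator. The responses then reduce to $z\cdot\xi_l+v(U_l)^{1/2}g_l$, $l\le n$. Every $\hat B$ yields an estimator $\hat z=\Theta^*\Gamma^{1/2}\hat B^*\varphi_1$ with $|\hat z-z|^2\le\mathcal E(\hat B,B)$.

Put $\pi_*=d/(40n)$. Write the information matrix $\sum_l\xi_l\otimes\xi_l/v(U_l)$ as $\mathcal I_1+\mathcal I_2$, according to whether $U_l\le\pi_*$ or $U_l>\pi_*$. Then $E\,{\rm rank}(\mathcal I_1)\le d/40$. Moreover,
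\[E[|\xi|^2|U]=\sum_i\|P_{\bar V}u_i\|^2\pi_i^{-1}I\{U\le\pi_i\}.\]
On $\{\pi_*<U\le\pi_i\}$ we have $1/v(U)\le CL^2\mu_i^{-2/p}$. This event is empty unless $\mu_i^2<C_0n/(16d)$. Hence $E\,\tr(\mathcal I_2)\le CnL^2\Sigma(V)$.

\emph{The prior.} Let $z\sim N(0,\tau I_d)$, where
\[\tau d=\frac{1}{C_1L^2}\min\left\{w(V),\frac{d^2}{n\Sigma(V)}\right\}.\]
For $C_1$ large enough, Markov's inequality shows that each of the events
\[{\rm rank}(\mathcal I_1)\le d/4,\qquad\tau\,\tr(\mathcal I_2)\le d/4,\qquad|z|^2\le w(V)\]
has probability at least $0.9$. The posterior is Gaussian with precision $\tau^{-1}I+\mathcal I_1+\mathcal I_2$. On the first two events, at least $k=\lceil d/2\rceil$ eigenvalues of this matrix are at most $2/\tau$.

By Anderson's inequality, a Gaussian measure gives a ball of fixed radius the most mass when the ball is centered at the mean. Also, Chernoff's bound gives $P(\chi_k^2\le k/10)\le(e^{0.9}/10)^{k/2}\le1/2$. So on those two events, $|\hat z-z|^2\ge\tau d/40$ has posterior probability at least $1/2$. The joint probability that this inequality holds and $|z|^2\le w(V)$ is at least $0.8\cdot0.5-0.1>1/4$. Some $z$ with $|z|^2\le w(V)$ therefore gives the stated bound. \hfill$\Box$\\

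\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Let $N=C_0n$, and let $V$ be $(N,\rho)$-hard with $\rho\ge\Delta(N)/2$. Put $d=\dim V$, $\delta=d/(N\rho)$ and $\ell_*=\sqrt{d/N}$. We will find $(u_i,\mu_i)$ as in Lemma \ref{lem:design} and a subspace $V'\subset V$ with
\begin{equation}\label{eqn:goal}
\dim V'\ge d/2,\qquad\Sigma(V')\le CLd\delta.
\end{equation}
Since $w(V')\ge\rho$, the lemma then proves the theorem. Note that when $\dim V'\ge d/2$, only indices with $\mu_i\ell_*<1/2$ enter $\Sigma(V')$.

For $p\le2$, take $V'=V$, an orthonormal basis $(u_i)$ of $\bar V$, and $\mu_i=1/\ell_{(1)}$. If $\ell_{(1)}\le\ell_*$, then $\Sigma(V)=0$. Otherwise (\ref{eqn:hard}) gives $\Sigma(V)\le d\ell_{(1)}^{2/p}\le d\delta$.

Now let $p>2$, and let $r$ be the number of indices with $\ell_j>\ell_*$. Then $r\le d/\ell_*$. Also $r=0$ if $d\ge N$, so $r\le N$ in all cases. Relabel the $\varphi_j$ so that these indices are $1,\ldots,r$, in decreasing order of $\ell_j$. Divide the coordinates into the blocks
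\[J_k=\{j\le r:2^k\le j<2^{k+1}\},\quad k\ge0,\qquad J_*=\{j>r\}.\]
Put $b_k=\delta(d/2^k)^{1-2/p}$ and $b_*=\ell_*$. By (\ref{eqn:hard}), $\ell_j\le b_k$ on $J_k$, including $k=*$.

Let $\Theta_k$ be $\Theta$ followed by the projection onto ${\rm span}\{\varphi_j:j\in J_k\}$. Take as $(\mu_i,u_i)$ the nonzero eigenpairs of all the operators $\Theta_k\Theta_k^*/b_k$. The $u_i$ are orthonormal, their span contains $\bar V$, and (\ref{eqn:diag}) holds. For $u_i$ from block $k$, we have $\|P_{\bar V}u_i\|^2=b_k\mu_i$.

A block $k\ne*$ has at most $d$ eigenvalues, and their sum is at most $2^k$. By H\"older's inequality, its contribution to $\Sigma(V')$ is at most
\[b_k\sum_i\mu_i^{1-2/p}\le b_k\,d^{2/p}\,2^{k(1-2/p)}=d\delta.\]
There are at most $CL$ such blocks. For the block $*$, consider the $d$ eigenvalues of $\Theta_*^*\Theta_*$, which lie in $[0,1]$.

If at least $d/2$ of them are at least $1/2$, let $\bar V'$ be the image under $\Theta$ of the span of the corresponding eigenvectors. Every $u_i$ in block $*$ with $\mu_i\ell_*<1/2$ is orthogonal to $\bar V'$. So this block contributes nothing.

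Otherwise, take $V'=V$. In this case
\[\frac d4\le\tr(I-\Theta_*^*\Theta_*)=\sum_{j\le r}\ell_j\le d\delta\sum_{j\le r}\frac1j\left(\frac jd\right)^{2/p}\le CLd\delta\,\ell_*^{-2/p}.\]
Since $\mu_i\le1/\ell_*$ in block $*$, its contribution is at most $d\ell_*^{2/p}\le CLd\delta$. This proves (\ref{eqn:goal}). \hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{thm:poly}.} For $0<\rho\le1$ and $1\le d\le C\rho^{-1/c}$,
\begin{equation}\label{eqn:endpoint}
d^{1-2/p}(\rho d^b)^{-2/(ap)}\le C\rho^{1-\nu}.
\end{equation}
Indeed, the left side is monotone in $d$, and the two endpoints give the last two terms of (\ref{eqn:nu}).

\emph{Upper bounds in (i) and (ii).} Let $N\ge2$, and let $V$ be $(N,\rho)$-hard with $\rho\ge1/N$. Since $\rho\le s_d$, we have $d\le C\rho^{-1/c}$. Let $m$ be the number of $j$ with $\lambda_j\alpha_{\lceil d/2\rceil}>\rho/2$, so that $m\le C(\rho d^b)^{-1/a}$. Let $Q$ project onto the closed span of $\{\varphi_j:j>m\}$.

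Because $w(V)\ge\rho$, we can write $\rho^{1/2}\Theta=\Gamma^{1/2}K^{1/2}W$ with $\varsigma_1(W)\le1$. Thus $\varsigma_i(Q\Theta)^2\le\lambda_{m+1}\alpha_i/\rho\le1/2$ for $i\ge\lceil d/2\rceil$, and
\[\sum_{j\le m}\ell_{(j)}\ge d-\|Q\Theta\|_{HS}^2\ge d/4.\]
Summing (\ref{eqn:hard}) over $j\le m$ now shows, in either range of $p$, that
\[dN\le Cm^2\qquad\mbox{or}\qquad N\rho\le C(\log N)\,d^{1-2/p}m^{2/p}.\]
The first alternative gives $N\le C\rho^{-2/a}$. By (\ref{eqn:endpoint}), the second gives $N\le C\rho^{-\nu}\log N$. Hence $\Delta(N)\le C(\log N/N)^{1/\nu}$, and Theorem \ref{thm:upper} gives the upper bound in (i).

In (ii), relabel the $\varphi_j$ so that $\Gamma^{1/2}K^{1/2}\varphi_j=s_j^{1/2}\varphi_j$. Then $\varsigma_i(Q\Theta)^2\le s_{m+1}/\rho$. The same argument applies with $(a,b)$ replaced by $(c,0)$, which turns $\nu$ into $\nu_0$.

\emph{Lower bounds in (i) and (ii).} For $p\ge2$, combine Remark \ref{rmk:spectral} with Theorem \ref{thm:lower}. For $p<2$, take $V$ of dimension $m$ with $w(V)=s_m$. Let $u$ be an extreme point of
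\[\{u\in\bar V:\ \sup_j|\langle u,\varphi_j\rangle|\le1\}.\]
By a classical argument, at least $m$ coordinates of $u$ have modulus one. Otherwise some nonzero element of $\bar V$ would vanish on all such coordinates. Since the coordinates of $u$ tend to zero, $u$ could then be perturbed in both directions along that element.

The line spanned by $\Gamma^{-1/2}u$ therefore has $\ell_{(1)}\le1/m$ and $w\ge s_m$. It follows that
\[\Delta(N)\ge\max_m\min(s_m,m^{2/p}/N)\ge C^{-1}N^{-1/\nu_0},\]
and Theorem \ref{thm:lower} completes (i).

For the single law in (ii), keep the relabelling above. Apply Lemma \ref{lem:design} with $u_k=2^{-k/2}\sum_{2^k\le j<2^{k+1}}\varphi_j$ and $\mu_k=2^k$, $k\ge0$. The line spanned by $\Gamma^{-1/2}u_k$ has $w\ge s_{2^{k+1}}$ and $\Sigma\le2^{-2k/p}$. Choosing $2^k\asymp n^{1/(c+2/p)}$ gives the claim.

\emph{The kernels in (iii).} Let $e_i$ be the eigenfunctions of $K$, and put $\theta=a/(c-b)\in(0,1]$. We partition the positive integers into sets $G_k$ of size $2^k$, $k\ge0$, as follows.
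\begin{itemize}
\item Put the odd integer $2k+1$ in $G_k$.
\item Add the set $D_k$ of even integers in $(2^{\theta(k-1)},2^{\theta k}]$ that are not powers of $4$.
\item Fill the remaining places in $G_0,G_1,\ldots$ successively with $4,4^2,4^3,\ldots$.
\end{itemize}
This is possible and uses every integer, since $|D_k|\le2^{k-1}$. Also $|D_k|\asymp2^{\theta k}$ for large $k$.

Obtain $\{\varphi_j:2^k\le j<2^{k+1}\}$ from $\{e_i:i\in G_k\}$ by applying a Hadamard matrix scaled to be orthogonal. Thus $\langle\varphi_j,e_i\rangle^2=2^{-k}$ within block $k$. Let $\Gamma$ have these eigenfunctions, with eigenvalues $\lambda_j=j^{-a}/\tr(K)$. Then $\tr(T)\le1$.

On block $k$, the operator $\Gamma$ lies between two constant multiples of $2^{-ak}I$. So the $s_j$ are comparable to the decreasing rearrangement of the numbers $2^{-ak}\alpha_i$, $i\in G_k$, $k\ge0$. For $i\in D_k$, this number is of order $i^{-a/\theta-b}=i^{-c}$. The odd integers and the powers of $4$ give only $O(\log(1/x))$ numbers exceeding a small $x$. Hence $s_j\asymp j^{-c}$. Omitting the Hadamard rotation gives a covariance as in (ii) with the same exponents.

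\emph{The law in (iii).} If $\nu$ equals one of the first two terms in (\ref{eqn:nu}), let $V_k={\rm span}(e_{2k+1})$. Otherwise let $V_k={\rm span}\{e_i:i\in D_k\}$, omitting empty sets. Write $d_k=\dim V_k$. The spaces $\bar V_k$ lie in different blocks, and for $j$ in block $k$,
\[\ell_j(V_k)=\max_{0\ne h\in V_k}\frac{\lambda_j\langle h,\varphi_j\rangle^2}{\langle h,\Gamma h\rangle}\le2^{a-k}d_k.\]
Take an orthonormal basis of each $\bar V_k$, and give its elements the weight $\mu=2^{k-a}/d_k$. Then (\ref{eqn:diag}) holds, so Lemma \ref{lem:design} supplies one law for all $n$. We have
\[\frac{d_k^2}{n\Sigma(V_k)}\ge\frac{d_k^{1-2/p}\,2^{2k/p}}{Cn},\]
and $\Sigma(V_k)=0$ once $4^k\ge Cd_kn$.

In the one-dimensional case, $w(V_k)\ge C^{-1}2^{-ak}(2k+1)^{-b}$. If $\nu=2/a$, choose $2^k\asymp\sqrt n$ large enough that $\Sigma(V_k)=0$. If $\nu=1+2/(ap)$, choose $2^k\asymp n^{1/(a+2/p)}$. In the remaining case, $w(V_k)\ge C^{-1}d_k^{-c}$ and $2^k\asymp d_k^{(c-b)/a}$, and we choose $k$ with $d_k\asymp n^{1/(c\nu)}$. Each choice makes the minimum in Lemma \ref{lem:design} at least $C^{-1}L^{-b}n^{-1/\nu}$. \hfill$\Box$\\

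\noindent\textbf{Proof of Theorem \ref{thm:ridge}.} We first bound the moments of $q=q(X)$. We then use the usual analysis of ridge regression, as in \cite{caponnetto07}.

Write $T_\lambda=T+\lambda I$. For $m=1,2,4,\ldots$, let $Q_m$ project onto ${\rm span}\{\varphi_j:m\le j<2m\}$, and put
\[q_m=q(Q_mX),\qquad A_m=T_\lambda^{-1/2}K^{1/2}\Gamma^{1/2}Q_m.\]
Then $\varsigma_i(A_m)^2\le\min\{1,s_i/\lambda,\lambda_m\alpha_i/\lambda\}$, and
\[\|q_m\|_1=\sum_i\varsigma_i(A_m)^2,\qquad\|q_m\|_2\le\sqrt\kappa\,m\,\varsigma_1(A_m)^2.\]
If $m\le\lambda^{-1/a}$, put $d_m=\min\{\lambda^{-1/c},(\lambda m^a)^{-1/b}\}\ge1$. Then
\[\|q_m\|_1\le Cd_m,\qquad\|q_m\|_2\le Cm\le C(\lambda d_m^b)^{-1/a}.\]
If $m>\lambda^{-1/a}$, then $\|q_m\|_1\le C/(\lambda m^a)$ and $\|q_m\|_2\le Cm/(\lambda m^a)$. Since $q^{1/2}\le\sum_mq_m^{1/2}$, summation gives $\|q\|_2\le C\lambda^{-1/a}$.

For $p\ge2$, use $\|q_m\|_{p'}\le\|q_m\|_1^{1-2/p}\|q_m\|_2^{2/p}$. By (\ref{eqn:endpoint}), this is at most $C\lambda^{1-\nu}$ for each of the $O(L)$ blocks with $m\le\lambda^{-1/a}$. The bounds for the later blocks decrease geometrically from $C\lambda^{-2/(ap)}$. For $p<2$, trimming gives
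\[\|\chi q\|_{p'}\le(L\lambda^{-2/a})^{1-2/p'}\|q\|_2^{2/p'}\le CL\lambda^{-2/(ap)}.\]
In both cases,
\begin{equation}\label{eqn:q}
\|\chi q\|_{p'}\le CL^2\lambda^{1-\nu}=Cn\lambda.
\end{equation}

Let $T_n=n^{-1}\sum_i\chi(X_i)Z_i\otimes Z_i$. Since $\nu\ge2/a$,
\[E\|T_\lambda^{-1/2}(T_n-T)T_\lambda^{-1/2}\|_{HS}\le E[(1-\chi)q]+n^{-1/2}\|q\|_2\le C/L.\]
So $T_n+\lambda I\ge T_\lambda/2$ with probability tending to one, uniformly under (C1).

Put $S_n=n^{-1}\sum_i\chi(X_i)\epsilon_i\otimes Z_i$. The normal equations give $\hat F-F=(S_n-\lambda F)(T_n+\lambda I)^{-1}$. On the event just described,
\[\|(\hat F-F)T^{1/2}\|_{HS}\le2\|S_nT_\lambda^{-1/2}\|_{HS}+2\lambda^{1/2}.\]
Finally, (C2) and (\ref{eqn:q}) give $E\|S_nT_\lambda^{-1/2}\|_{HS}^2=n^{-1}E[\sigma^2\chi q]\le C\lambda$. \hfill$\Box$

\end{document}
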